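\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Exceptional sets of cone-convex functions]{On the sets where Lipschitz cone-convex functions lack directional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of points at which a Lipschitz function from $\R$ to a Banach space $Y$, convex with respect to some closed pointed cone, lacks a directional derivative. If $Y$ fails the Radon--Nikod\'ym property, the sets which occur are exactly the $G_{\delta\sigma}$ sets. If $Y$ has this property and is not quasi-reflexive, they are exactly the null $G_{\delta\sigma}$ sets. For quasi-reflexive $Y$ we characterize their subsets. For normal cones in $c_0$ the exceptional set on the line is countable, but on a Banach space containing $l_1(\omega_1)$ it can be the whole space.
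\end{abstract}

\subjclass[2010]{Primary 46G05; Secondary 46B10, 46B22, 46B40, 26A27}
\keywords{directional derivative, cone-convex function, pointed cone, normal cone, Radon--Nikod\'ym property, Zahorski theorem}

\maketitle

\section{Introduction}

A real convex function has directional derivatives at every point. For a function with values in a Banach space $Y$ which is convex with respect to a cone $K$, this depends on both $Y$ and $K$. It is true when $K$ is closed and normal and $Y$ is weakly sequentially complete \cite{valadier}.

Bednarczuk and Le\'sniewski \cite[Theorem 5.2]{BL} gave a counterexample in every space which is not weakly sequentially complete. Their cone is a half-space, so it is not pointed. Le\'sniewski then found a counterexample with a normal cone.

\begin{theorem}[Theorem 5.1 of \cite{L}]\label{source}
If $Y$ contains an isomorphic copy of $c_0$, then for some closed normal cone $K\subset Y$ some $K$-convex function lacks a directional derivative at the origin.
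\end{theorem}

The class of spaces in this theorem cannot be enlarged. Indeed, if $Y$ does not contain $c_0$, then order bounded monotone sequences converge for every closed normal cone \cite{mcarthur}. However, both counterexamples concern a single point. We ask how large the set of bad points can be, and which sets occur. The model for an answer is the following theorem.

\begin{theorem}[Zahorski \cite{Z46}, see also \cite{FP}]
A subset of $\R$ is the set of non-differentiability points of a real Lipschitz function if and only if it is a $G_{\delta\sigma}$ set of measure zero.
\end{theorem}

Our main result, Theorem \ref{main}, treats Lipschitz functions $F:\R\to Y$ which are convex with respect to some closed pointed cone, not necessarily normal. The infinite-dimensional spaces $Y$ fall into three classes.
\begin{itemize}
\item If $Y$ fails the Radon--Nikod\'ym property, the exceptional sets are exactly the $G_{\delta\sigma}$ sets. There is even an $F$ with no weak one-sided derivative at any point.
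\item If $Y$ has the Radon--Nikod\'ym property and is not quasi-reflexive, they are exactly the null $G_{\delta\sigma}$ sets.
\item If $Y$ is quasi-reflexive, a set is contained in an exceptional set exactly when it is covered by the non-density points of countably many closed sets. This condition is strictly stronger than being null and meager.
\end{itemize}
In the last case we determine the exceptional sets only up to inclusion.

We also consider the setting of Theorem \ref{source}, that is, normal cones in $c_0$. On a separable Banach space, the exceptional sets of Lipschitz $K$-convex functions have the same subsets as the non-differentiability sets of real Lipschitz convex functions. On a Banach space containing $l_1(\omega_1)$, such as $l_\infty$, every point can be exceptional.

The differentiability theorems for convex operators in \cite{borwein,VZ}, and for paraconvex mappings in \cite{BL2}, give sufficient conditions under assumptions on the cone such as normality. Our constructions rest instead on the following two results about basic sequences.

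\begin{theorem}[Singer \cite{singer}, Pe\l czy\'nski \cite{pel}]\label{SP}
Every non-reflexive Banach space contains a basic sequence $\{x_l\}$ such that $\inf_l\|x_l\|>0$ and $\sup_l\|x_1+\dots+x_l\|<\infty$.
\end{theorem}

\begin{theorem}[Davis and Johnson \cite{DJ}; see \cite{ostr} for this form]\label{DJ}
Every Banach space which is not quasi-reflexive contains a basic sequence which can be indexed as $\{x_{k,l}:k\ge0,\ l\ge1\}$ so that
$$
\inf_{k,l}\|x_{k,l}\|>0,\qquad \sup_{k,l}\|x_{k,1}+\dots+x_{k,l}\|<\infty .
$$
\end{theorem}

Two ideas come from the theory of total subspaces of dual spaces. The way in which Proposition \ref{null} links the rows of this array is adapted from constructions of total non-norming subspaces \cite{DL,ostr}. Proposition \ref{upper} starts from the classical fact that total subspaces are norming when the space is quasi-reflexive. This fact also underlies the Baire classification of inverse operators (see \cite{PP}).

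Section 2 collects definitions and tools from real analysis. Normal cones are treated in Section 3. Section 4 gives the upper bounds for pointed cones and a method of producing such cones. The examples are built in Section 5, and the classification is proved in Section 6.

\section{Notations and preliminaries}

Throughout, $X$ and $Y$ are real Banach spaces, $|A|$ is the Lebesgue measure of $A\subset\R$, and all cones are convex. For a cone $K\subset Y$ we write $x\le_K y$ if $y-x\in K$. The cone is \emph{pointed} if $K\cap(-K)=\{0\}$. It is \emph{normal} if there is a constant $C$ such that $0\le_Kx\le_Ky$ implies $\|x\|\le C\|y\|$.

We denote by $K^*$ the set of functionals in $Y^*$ which are nonnegative on $K$. A set of functionals is \emph{total} if it separates points. If $K$ is closed and pointed, then $K^*$ is total by the Hahn--Banach theorem. If $K$ is normal, then $Y^*=K^*-K^*$ by Krein's theorem.

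A function $F:X\to Y$ is \emph{$K$-convex} if
$$
F(\lambda x+(1-\lambda)x')\le_K\lambda F(x)+(1-\lambda)F(x')
$$
for all $x,x'\in X$ and $\lambda\in[0,1]$. Then $y^*\circ F$ is convex for every $y^*\in K^*$, and for fixed $x,h\in X$ the quotient
\begin{equation}\label{quot}
q(r)=\frac{F(x+rh)-F(x)}{r},\qquad r\ne0,
\end{equation}
is nondecreasing with respect to $\le_K$.

\begin{definition}
The \emph{exceptional set} $E(F)$ consists of those $x\in X$ for which the limit $\lim_{r\downarrow0}q(r)$ fails to exist for some $h\in X$. The set $E_w(F)\subset E(F)$ is defined in the same way with weak limits.

A function $F:\R\to Y$ is \emph{admissible} if it is Lipschitz and $K$-convex for some closed pointed cone $K\subset Y$.
\end{definition}

For $X=\R$ we take $h=1$ in \eqref{quot} and let $r$ have either sign. Thus $t\notin E(F)$ means that both one-sided derivatives exist at $t$.

\begin{lemma}\label{borel}
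If $F:\R\to Y$ is continuous, then $E(F)$ is a $G_{\delta\sigma}$ set.
\end{lemma}

\begin{proof}
Let $A_{m,k}$ be the closed set of points at which $\|q(r)-q(s)\|\le1/m$ for all $r,s\in(0,1/k)$. The right derivative exists exactly on $\bigcap_m\bigcup_kA_{m,k}$. The left derivative is treated in the same way.
\end{proof}

The space $Y$ has the \emph{Radon--Nikod\'ym property} (RNP) if every bounded operator $T:L_1[0,1]\to Y$ is \emph{representable}, that is, $Tu=\int u\Gamma$ for a bounded strongly measurable function $\Gamma$. In this case Lipschitz functions $\R\to Y$ are differentiable almost everywhere. A space has the RNP if and only if all its separable closed subspaces do, and separable dual spaces have it (see \cite{DU}).

The space $Y$ is \emph{quasi-reflexive} if $\dim Y^{**}/Y<\infty$. This property passes to closed subspaces. It implies the RNP, since a separable quasi-reflexive space has a separable bidual.

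A measurable function $G:\R\to Y$ is \emph{approximately continuous} at $t$ if, for every $\varepsilon>0$, the set $\{s:\|G(s)-G(t)\|>\varepsilon\}$ has density zero at $t$. If $G$ is also bounded, its indefinite integral has derivative $G(t)$ at $t$.

\begin{lemma}[Zahorski \cite{Z50}; see {\cite[Chapter II, Theorem 6.5]{bruckner}}]\label{zah}
For every null $G_\delta$ set $N\subset\R$ there is an upper semicontinuous, everywhere approximately continuous function $v:\R\to[0,1]$ with $v^{-1}(0)=N$.
\end{lemma}

\begin{lemma}\label{elem}
\begin{enumerate}[\rm(i)]
\item Every lower semicontinuous function $\psi:\R\to[0,1]$ is the pointwise sum of a series of nonnegative Lipschitz functions with compact supports.
\item Let $h_l\ge0$ be measurable functions with bounded sum $h$, and let $\{y_l\}\subset Y$ be bounded. If $h$ and all $h_l$ are approximately continuous at $t$, then so is $\sum_lh_ly_l$.
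\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions
$$
\psi_l(t)=\min\Big\{\inf_s\big(\psi(s)+l|t-s|\big),\ (l-|t|)^+\Big\},\qquad l=0,1,\dots,
$$
increase from $0$ to $\psi$. Take their successive differences.

(ii) The partial sums are approximately continuous at $t$. The norm of the $m$-th remainder is at most $(h-\sum_{l\le m}h_l)\sup_l\|y_l\|$. This majorant is approximately continuous at $t$, and its value at $t$ tends to $0$ as $m\to\infty$.
\end{proof}

\begin{definition}
For a closed set $C\subset\R$ let $C^d\subset C$ be the set of its Lebesgue density points. A set $N\subset\R$ belongs to the family $\D$ if there are closed sets $C_1,C_2,\dots$ such that
$$
N\subset\bigcup_m\,(C_m\setminus C_m^d).
$$
\end{definition}

Intersecting with the intervals $[-j,j]$, we may always take the sets $C_m$ compact. The family $\D$ is a $\sigma$-ideal which contains all closed null sets. Its members are null by the density theorem. They are also meager, because $C\setminus C^d$ lies in the boundary of $C$. These two properties do not characterize $\D$.

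\begin{example}\label{strict}
There is a nowhere dense null $G_\delta$ set which is not in $\D$.

Call a nonempty compact set \emph{thick} if every open interval which meets it does so in positive measure. Every set of positive measure contains a thick set. Starting from a nowhere dense thick set $P_0$, we can therefore build a countable family $\mathcal P\ni P_0$ of thick subsets of $P_0$ with the following property: if $P\in\mathcal P$ and a rational open interval $I$ meets $P$, then some member of $\mathcal P$ is contained in $I\cap P^d$. Choose a countable set $Q$ such that $Q\cap P$ is dense in $P$ for every $P\in\mathcal P$. Choose open sets $O_k\supset Q$ with $|O_k|<1/k$, and put $N=P_0\cap\bigcap_kO_k$.

Let $C_1,C_2,\dots$ be closed sets. Given $P_{k-1}\in\mathcal P$, take a rational open interval $I\subset O_k$ which meets $P_{k-1}$. If $P_{k-1}\not\subset C_k$, take it disjoint from $C_k$. Both choices are possible by the density of $Q\cap P_{k-1}$. Then choose $P_k\in\mathcal P$ inside $I\cap P_{k-1}^d$. By compactness there is $t\in\bigcap_kP_k\subset N$. If $t\in C_k$, then $P_{k-1}\subset C_k$, so $t\in P_{k-1}^d\subset C_k^d$. Hence $N\notin\D$.
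\end{example}

\section{Normal cones}

For a continuous convex function $f:X\to\R$ let $S(f)$ be the set of points at which $f$ is not G\^ateaux differentiable. We first bound $E(F)$ by such a set. The proof is a standard scalarization argument (cf.\ \cite{borwein}).

\begin{proposition}\label{normalupper}
Let $Y^*$ be separable, let $K\subset Y$ be a closed normal cone, and let $F:X\to Y$ be Lipschitz and $K$-convex. Then $E(F)\subset S(f)$ for some Lipschitz convex function $f:X\to\R$.
\end{proposition}

\begin{proof}
Let $\{y_n^*\}$ be norm dense in $\{y^*\in K^*:\|y^*\|\le1\}$, and put $f=\sum_n2^{-n}y_n^*\circ F$. Fix $x\notin S(f)$ and $h\in X$. The vectors $\delta(r)=q(r)-q(-r)$, $r>0$, form a bounded subset of $K$, and $\sum_n2^{-n}y_n^*(\delta(r))\to0$ as $r\downarrow0$. Since $Y^*=K^*-K^*$, it follows that $\delta(r)\to0$ weakly.

Given $\varepsilon>0$, Mazur's theorem gives a convex combination $y$ of vectors $\delta(r_1),\dots,\delta(r_m)$ with $\|y\|<\varepsilon$. For $0<s<r<\min_ir_i$ we have
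$$
0\le_Kq(r)-q(s)\le_K\delta(r)\le_Ky .
$$
Thus $\|q(r)-q(s)\|\le C\varepsilon$, and $\lim_{r\downarrow0}q(r)$ exists.
\end{proof}

\begin{proposition}\label{normallower}
Let $Y$ contain an isomorphic copy of $c_0$. There is a closed normal cone $K\subset Y$ with the following property. If $f:X\to\R$ is Lipschitz and is the supremum of countably many continuous affine functions, then $S(f)\subset E_w(F)$ for some Lipschitz $K$-convex function $F:X\to Y$.
\end{proposition}

\begin{proof}
The space $c$ of convergent sequences is isomorphic to $c_0$. So it is enough to consider $Y=c$ with the cone $K$ of nonnegative sequences. Let $f=\sup_ia_i$ with $a_i$ affine. Since $a_i\le f$, we have $\Lip a_i\le\Lip f$. The functions
$$
f_n=\frac1n\log\sum_{i=1}^ne^{na_i}
$$
are smooth and convex, and $\Lip f_n\le\Lip f$. They converge pointwise to $f$, because $0\le f_n-\max_{i\le n}a_i\le(\log n)/n$. Hence $F=(f_n)_n$ is a Lipschitz $K$-convex function into $c$.

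Let $x\notin E_w(F)$. The weak derivatives of $F$ at $x$ in the directions $h$ and $-h$ have opposite coordinates, so they are opposite vectors. Applying the limit functional, we get $f'(x;h)=-f'(x;-h)$ for all $h$. Therefore $x\notin S(f)$.
\end{proof}

On a separable space every Lipschitz convex function is the supremum of countably many continuous affine functions. This gives the following corollary.

\begin{corollary}
Let $X$ be separable and $N\subset X$. The following are equivalent.
\begin{enumerate}[\rm(1)]
\item $N\subset E(F)$ for some closed normal cone $K\subset c_0$ and some Lipschitz $K$-convex function $F:X\to c_0$.
\item $N\subset S(f)$ for some Lipschitz convex function $f:X\to\R$.
\end{enumerate}
For $X=\R$ both conditions mean that $N$ is countable.
\end{corollary}

On nonseparable spaces the single point of Theorem \ref{source} can become the whole space. The proof uses a classical argument with irreducible maps onto Cantor cubes.

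\begin{theorem}\label{nowhere}
Let $X$ contain an isomorphic copy of $l_1(\omega_1)$, and let $Y$ contain an isomorphic copy of $c_0$. Then $E_w(F)=X$ for some closed normal cone $K\subset Y$ and some Lipschitz $K$-convex function $F:X\to Y$.
\end{theorem}

\begin{proof}
Let $i:l_1(\omega_1)\to X$ be an embedding and let $Q=\{-1,1\}^{\omega_1}\subset l_\infty(\omega_1)$. By the Hahn--Banach theorem and Zorn's lemma there is a minimal weak$^*$ compact set $L\subset X^*$ with $i^*(L)=Q$. The cube $Q$ is separable. By minimality, any lifting to $L$ of a countable dense subset of $Q$ is dense in $L$. So Proposition \ref{normallower} applies to $f(x)=\max_{x^*\in L}x^*(x)$, and it remains to show that $S(f)=X$.

Suppose that $x\notin S(f)$. Then the maximum is attained at only one point $x_0^*$. By compactness the sets
$$
V_j=\{x^*\in L:x^*(x)>f(x)-1/j\}
$$
form a base of neighbourhoods of $x_0^*$ in $L$. The set $i^*(V_j)$ contains the open set $Q\setminus i^*(L\setminus V_j)$, which is nonempty by minimality. Hence all but finitely many coordinates take both values $\pm1$ on $i^*(V_j)$. Since there are uncountably many coordinates, one of them does so for every $j$. This contradicts the continuity of $i^*$ at $x_0^*$.
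\end{proof}

\section{Pointed cones}

From now on the domain is $\R$ and the cone need not be normal. We begin with the restrictions on exceptional sets.

\begin{proposition}\label{upper}
Let $F:\R\to Y$ be admissible.
\begin{enumerate}[\rm(i)]
\item If $Y$ is reflexive, then $E_w(F)=\emptyset$.
\item If $Y$ is quasi-reflexive, then $E(F)\in\D$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The quotients $q(r)$ lie in a weakly compact ball. As $r\to0$ from one side, $y^*(q(r))$ converges for every $y^*$ in the total set $K^*$. So there is exactly one weak cluster point.

(ii) Passing to the closed span of $F(\R)$, we may assume that $Y$ is separable. Then $Y^{**}$ and $Y^*$ are separable. Let $W$ be the norm closed span of $K^*$. Since $W$ is total, its annihilator $W^\perp\subset Y^{**}$ meets $Y$ only at $0$, and so it is finite-dimensional. Hence the natural map
$$
j:Y\to W^*=Y^{**}/W^\perp
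$$
is an isomorphic embedding into a separable space.

Let $\{y_n^*\}$ be dense in $K^*$. Let $S$ be the countable set of points at which some of the convex functions $y_n^*\circ F$ is not differentiable. For $t\notin S$ the bounded quotients $jq(r)$ at $t$ have a weak$^*$ limit $G(t)\in W^*$ as $r\to0$, and $\|G(t)\|\le\Lip F$. The derivative of a convex function is continuous on the set where it exists. Therefore $G$ is weak$^*$ continuous on $\R\setminus S$. Moreover,
\begin{equation}\label{wint}
w(F(b)-F(a))=\int_a^bG(s)(w)\,ds\qquad\text{for }w\in W.
\end{equation}

Let $\{\xi_i\}$ be norm dense in $W^*$, and let $C_{i,m}$ be the closure in $\R$ of
$$
\{t\notin S:\|G(t)-\xi_i\|\le1/m\}.
$$
Closed balls are weak$^*$ closed, so $\|G-\xi_i\|\le1/m$ on $C_{i,m}\setminus S$.

Suppose that $t\notin S$ is a density point of every $C_{i,m}$ which contains it. Given $m$, choose $i$ with $t\in C_{i,m}$. Let $I_r$ be the interval with endpoints $t$ and $t+r$. By \eqref{wint},
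$$
\|jq(r)-G(t)\|\le\frac2m+2\Lip F\cdot\frac{|I_r\setminus C_{i,m}|}{|r|},
$$
and the last term tends to $0$ with $r$. Thus $jq(r)$ converges in norm, and so does $q(r)$. We have proved that
$$
E(F)\subset S\cup\bigcup_{i,m}(C_{i,m}\setminus C_{i,m}^d).
$$
Since countable sets belong to $\D$, so does $E(F)$.
\end{proof}

The next notion allows us to construct the function first and the cone afterwards.

\begin{definition}
Let $Y_0$ be a Banach space and let $Z\subset Y_0^*$ be countable and total. A Lipschitz function $H:\R\to Y_0$ is \emph{$Z$-tame} if, for every $z\in Z$, the function $z\circ H$ is an indefinite integral of a function of bounded variation on $\R$. A function into $Y$ is \emph{tame} if it takes values in a closed subspace $Y_0$ and is $Z$-tame for some such $Z$.
\end{definition}

In this case the one-sided derivatives $(z\circ H)'_\pm$ exist everywhere and have bounded variation. Note that $Z$-tameness depends only on the linear span of $Z$.

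\begin{proposition}\label{convexify}
Let $Y\ne\{0\}$ and let $H:\R\to Y$ be tame. There are a closed pointed cone $K\subset Y$ with nonempty interior and a Lipschitz $K$-convex function $F$ such that $F-H$ has both one-sided derivatives everywhere. In particular, $E(F)=E(H)$ and $E_w(F)=E_w(H)$.
\end{proposition}

\begin{proof}
Write $Z=\{z_n\}$, extend each $z_n$ to an element of $Y^*$, and put $g_n=(z_n\circ H)'_+$. Choose $w_n>0$ with $\sum_nw_n(\|z_n\|+\Var g_n)<\infty$. Then
$$
p(y)=\dist(y,Y_0)+\sum_nw_n|z_n(y)|
$$
is a continuous norm on $Y$. Take $e\in Y$ with $p(e)=1$, and a linear functional $\ell$ with $\ell(e)=1$ and $|\ell|\le p$. The Bishop--Phelps cone
$$
K=\{y\in Y:p(y)\le2\ell(y)\}
$$
is closed and pointed, and $e$ is an interior point of it.

Let $v_n(t)$ be the variation of $g_n$ on $(-\infty,t]$, and let $\gamma_n(t)=\int_0^tv_n$. The functions $v_n\pm g_n$ are nondecreasing, so the functions $\gamma_n\pm z_n\circ H$ are convex. The function $\gamma=\sum_nw_n\gamma_n$ is convex and Lipschitz. We put
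$$
F=H+3\gamma e .
$$
Fix $s,t\in\R$ and $\lambda\in[0,1]$. For any function $u$ write
$$
\Delta u=\lambda u(s)+(1-\lambda)u(t)-u(\lambda s+(1-\lambda)t).
$$
We have $\Delta H\in Y_0$ and $|z_n(\Delta H)|\le\Delta\gamma_n$, whence $p(\Delta H)\le\Delta\gamma$. It follows that
$$
p(\Delta F)\le4\Delta\gamma=2(3\Delta\gamma-\Delta\gamma)\le2\ell(\Delta F).
$$
So $F$ is $K$-convex. Finally, $\gamma$ has one-sided derivatives everywhere because it is convex.
\end{proof}

\begin{lemma}\label{sum}
Let $H_1,H_2,\dots$ be $Z$-tame, with $H_m(0)=0$. There are $c_m>0$ such that $\sum_mc_m(1+\Lip H_m)<\infty$ and $\sum_mc_mH_m$ is $Z$-tame. This series, and each of its subseries, can be differentiated term by term at every point where all its terms are differentiable.
\end{lemma}

\begin{proof}
Write $Z=\{z_n\}$ and take
$$
c_m=2^{-m}\Big(1+\Lip H_m+\sum_{n\le m}\Var\,(z_n\circ H_m)'_+\Big)^{-1}.
$$
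For each $n$ the series $\sum_mc_m(z_n\circ H_m)'_+$ converges uniformly, and its sum has bounded variation. The last assertion follows by dominated convergence applied to the difference quotients.
\end{proof}

\section{Constructions of cone-convex functions}

By Proposition \ref{convexify} we only need to construct tame functions. We shall use repeatedly that a weak one-sided derivative of a function with values in a closed subspace belongs to that subspace. We start with the sets of the family $\D$.

\begin{proposition}\label{thin}
Let $N\in\D$.
\begin{enumerate}[\rm(i)]
\item If $\dim Y=\infty$, then $N\subset E(H)$ for some tame $H:\R\to Y$.
\item If $Y$ is not reflexive, then $N\subset E_w(H)$ for some tame $H:\R\to Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N\subset\bigcup_m(C_m\setminus C_m^d)$, where the sets $C_m$ are compact and nonempty.

(i) For each $m$ choose numbers $r_{m,n}$, strictly decreasing to $0$ as $n\to\infty$, such that
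$$
|\{s:0<\dist(s,C_m)\le r_{m,n+1}\}|\le r_{m,n}/n .
$$
Each of the sets $A_{m,n}=\{s:r_{m,n+1}<\dist(s,C_m)\le r_{m,n}\}$ is a finite union of intervals. Let $\{e_{m,n}\}$ be a normalized basic sequence in $Y$, indexed by pairs. Its coefficient functionals $e_{m,n}^*$ are total on its closed span, and their norms are bounded by some $B$. The function
$$
H(t)=\int_0^t\sum_m2^{-m}\sum_n\one_{A_{m,n}}(s)\,e_{m,n}\,ds
$$
is $1$-Lipschitz and $\{e_{m,n}^*\}$-tame.

Suppose that $H$ has a right derivative $y$ at a point $t\in C_m$. Each $A_{m,n}$ is at positive distance from $t$, so $e_{m,n}^*(y)=0$ for all $n$. Hence
$$
\eta(r):=\sup_n\frac{|A_{m,n}\cap[t,t+r]|}{r}\le2^mB\,\Big\|\frac{H(t+r)-H(t)}r-y\Big\|\longrightarrow0
$$
as $r\downarrow0$. If $r_{m,n+1}<r\le r_{m,n}$, then $[t,t+r]\setminus C_m$ is covered by $A_{m,n}$, $A_{m,n+1}$ and a set of measure at most $r_{m,n+1}/(n+1)$. Therefore
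$$
\frac{|[t,t+r]\setminus C_m|}{r}\le2\eta(r)+\frac1{n+1},
$$
and $C_m$ has right density $1$ at $t$. The same argument works on the left. Thus $C_m\setminus C_m^d\subset E(H)$.

(ii) Let $\{x_l\}$ be as in Theorem \ref{SP}, with closed span $Y_0$ and coefficient functionals $x_l^*$. Put $s_l=x_1+\dots+x_l$ and $d_l=x_l^*-x_{l+1}^*$. The system $\{s_l,d_l\}$ is biorthogonal and $x_1^*(s_l)=1$. Since $\inf_l\|x_l\|>0$, we have $x_l^*(y)\to0$ for every $y\in Y_0$. Hence $\{d_l\}$ is total on $Y_0$, and $x_1^*(y)=\sum_ld_l(y)$ for $y\in Y_0$.

The function $\psi=\sum_m2^{-m}\one_{\R\setminus C_m}$ is lower semicontinuous. Write $\psi=\sum_lb_l$ as in Lemma \ref{elem}(i), and put $H(t)=\int_0^t\sum_lb_ls_l$. This function is $\{d_l\}$-tame, and $x_1^*(H(t))=\int_0^t\psi$.

If $y$ is a weak one-sided derivative of $H$ at $t$, then $d_l(y)=b_l(t)$ for all $l$, and so $x_1^*(y)=\psi(t)$. Consequently, for $t\notin E_w(H)$,
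\begin{equation}\label{avg}
\lim_{r\downarrow0}\frac1{2r}\int_{t-r}^{t+r}\psi=\psi(t).
\end{equation}
Now let $t\in C_m\setminus C_m^d$. The function $\psi-2^{-m}\one_{\R\setminus C_m}$ is lower semicontinuous and has the value $\psi(t)$ at $t$. The averages of $\one_{\R\setminus C_m}$ over $[t-r,t+r]$ have a positive upper limit. So \eqref{avg} fails, and $t\in E_w(H)$.
\end{proof}

In the last proof the coefficients $b_l$ had to be regular, because the functionals $d_l$ belonged to the total set. If infinitely many rows are available, we can use merely approximately continuous coefficients in one row and compensate for them in the other rows.

\begin{proposition}\label{null}
Let $Y_0$ be a separable Banach space which is not quasi-reflexive. There is a countable total set $Z\subset Y_0^*$ with the following property. For every null $G_{\delta\sigma}$ set $N\subset\R$ there is a $Z$-tame function $H:\R\to Y_0$ which is differentiable outside $N$ and has no weak one-sided derivative at any point of $N$.
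\end{proposition}

\begin{proof}
\emph{Step 1. The functionals.} Let $\{x_{k,l}\}\subset Y_0$ be as in Theorem \ref{DJ}, with closed span $Y_1$ and coefficient functionals $x_{k,l}^*$. Put
$$
s_{k,l}=x_{k,1}+\dots+x_{k,l},\qquad d_{k,l}=x_{k,l}^*-x_{k,l+1}^*,\qquad\varphi_k=x_{k,1}^*,
$$
and let $M=\sup_{k,l}\|s_{k,l}\|$. As above, the system $\{s_{k,l},d_{k,l}\}$ is biorthogonal, the functionals $d_{k,l}$ are total on $Y_1$, and
\begin{equation}\label{mass}
\varphi_k(y)=\sum_{l\ge1}d_{k,l}(y)\qquad\text{for }y\in Y_1,\ k\ge0.
\end{equation}
Define
$$
Z_1=\{d_{k,l}:k,l\ge1\}\cup\{d_{0,k}+2^k\varphi_k:k\ge1\}.
$$
Suppose that $Z_1$ annihilates $y\in Y_1$. By \eqref{mass}, $\varphi_k(y)=0$ for $k\ge1$. Then $d_{0,k}(y)=0$ for all $k\ge1$, and so $y=0$. Thus $Z_1$ is total on $Y_1$. Let $Z$ consist of extensions to $Y_0$ of the members of $Z_1$, together with countably many functionals which vanish on $Y_1$ and separate the points of $Y_0/Y_1$. Then $Z$ is total, and every $Z_1$-tame function into $Y_1$ is $Z$-tame.

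\emph{Step 2. One $G_\delta$ set.} Let $A$ be a null $G_\delta$ set, and let $v$ be the function given for $A$ by Lemma \ref{zah}. Put $v_k=\min\{1,kv\}$ for $k\ge0$, and $a_k=v_k-v_{k-1}$ for $k\ge1$. The functions $a_k$ are nonnegative and approximately continuous, and
\begin{equation}\label{unity}
\sum_{k\ge1}a_k=\one_{\R\setminus A}.
\end{equation}
By Lemma \ref{elem}(i) we can write $1-v_k=\sum_lb_{k,l}$, where the $b_{k,l}$ are nonnegative Lipschitz functions with compact supports. Define
$$
G_0=\sum_{k\ge1}a_ks_{0,k},\qquad G_k=\sum_{l\ge1}(b_{k,l}-b_{k-1,l})s_{k,l}\quad(k\ge1),
$$
and
$$
G=G_0+\sum_{k\ge1}2^{-k}G_k,\qquad H_A(t)=\int_0^tG .
$$
All these series converge absolutely at every point. We have $\|G_0\|\le M$ and $\|G_k\|\le2M$, so $H_A$ is Lipschitz. For $k,l\ge1$,
\begin{align*}
d_{k,l}\circ G&=2^{-k}(b_{k,l}-b_{k-1,l}),\\
(d_{0,k}+2^k\varphi_k)\circ G&=a_k+(1-v_k)-(1-v_{k-1})=0.
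\end{align*}
Hence $H_A$ is $Z_1$-tame.

For $k\ge1$ the function $G_k$ is the difference of two series to which Lemma \ref{elem}(ii) applies at every point. By uniform convergence, $G-G_0$ is approximately continuous everywhere. Since $A$ is null, the sum \eqref{unity} is approximately continuous outside $A$. By the same lemma, so is $G_0$. Therefore $H_A$ is differentiable outside $A$. We also have, for \emph{every} $t\in\R$,
\begin{equation}\label{scalar}
\varphi_0(H_A(t))=t,\qquad(d_{0,k}\circ H_A)'(t)=a_k(t).
\end{equation}

\emph{Step 3. Countable unions.} Let $N=\bigcup_mA_m$, where the $A_m$ are null $G_\delta$ sets. Let $a_k^m$ be the functions of Step 2 for the set $A_m$. Form the $Z_1$-tame function $H=\sum_mc_mH_{A_m}$ by Lemma \ref{sum}. It is differentiable outside $N$.

Suppose that $y$ is a weak one-sided derivative of $H$ at $t$. Then $y\in Y_1$. From \eqref{scalar}, \eqref{mass} and \eqref{unity} we obtain
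$$
\sum_mc_m=\varphi_0(y)=\sum_kd_{0,k}(y)=\sum_k\sum_mc_ma_k^m(t)=\sum_mc_m\one_{\R\setminus A_m}(t).
$$
All $c_m$ are positive and their sum is finite, so $t\notin N$.
\end{proof}

It remains to reach sets of positive measure. It is essential that the next construction works for a prescribed total set $Z$, since we shall add it to the previous one.

\begin{proposition}\label{rnp}
Let $Y_0$ be a separable Banach space without the RNP, and let $Z\subset Y_0^*$ be countable and total. There is a $Z$-tame function $H:\R\to Y_0$ such that, for every $t\in\R$ and each choice of sign, no $y\in Y_0$ satisfies
$$
z(y)=(z\circ H)'_\pm(t)\qquad\text{for all }z\in Z.
$$
In particular, $H$ has no weak one-sided derivative at any point.
\end{proposition}

\begin{proof}
Markushevich's biorthogonalization (see \cite[Chapter 1]{HMVZ}), applied to $Z$ and a dense sequence in $Y_0$, gives a biorthogonal system $\{y_n,z_n\}$ such that $\{z_n\}$ and $Z$ have the same linear span. So we may assume that $Z=\{z_n\}$. The map
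$$
J:Y_0\to\R^{\mathbb N},\qquad Jy=(z_n(y))_n,
$$
is linear, continuous and injective. By the Lusin--Souslin theorem, $J(Y_0)$ is a Borel set and $J^{-1}$ is a Borel map.

\emph{Step 1.} Let $T:L_1[0,1]\to Y_0$ be a bounded operator which is not representable. Choose bounded Borel functions $g_n$ with $z_n(Tu)=\int ug_n$, and put $g=(g_n)_n$. We claim that $g(s)\notin J(Y_0)$ on a set of positive measure.

Otherwise $\Gamma=J^{-1}\circ g$ is defined almost everywhere and is strongly measurable. Let $B_j=\{s:\|\Gamma(s)\|\le j\}$. Since $Z$ is total,
$$
T(u\one_{B_j})=\int u\one_{B_j}\Gamma\qquad\text{for all }u\in L_1[0,1].
$$
Lebesgue's differentiation theorem gives $\|\Gamma\|\le\|T\|$ almost everywhere on each $B_j$. Hence $\Gamma$ is essentially bounded and represents $T$, a contradiction.

By the claim and Lusin's theorem, there is a compact set $L\subset[0,1]$ of measure $\lambda>0$ such that $g|_L$ is continuous and
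\begin{equation}\label{miss}
g(L)\cap J(Y_0)=\emptyset .
\end{equation}

\emph{Step 2.} We now close up the gaps of $L$. The function $\theta(s)=|L\cap[0,s]|$ maps $L$ onto $[0,\lambda]$. Put
$$
\tau(t)=\min\{s\in L:\theta(s)\ge t\},\qquad t\in[0,\lambda].
$$
Then $\theta(\tau(t))=t$, and $\tau$ is strictly increasing. For $s\in L$ we have $\tau(t)\le s$ if and only if $t\le\theta(s)$. So $\tau$ carries the Lebesgue measure of $[0,\lambda]$ to that of $L$. It follows that $H_0(t)=T(\one_{L\cap[0,\tau(t)]})$ is Lipschitz on $[0,\lambda]$, and
$$
z_n(H_0(t))=\int_0^tg_n\circ\tau .
$$

The one-sided limits $\tau(t\pm)$ belong to $L$. Thus $g_n\circ\tau$ has the one-sided limits $g_n(\tau(t\pm))$, and so it is a uniform limit of step functions. Choose step functions $a_n$, each with finitely many steps, such that $|a_n-g_n\circ\tau|\le2^{-n}/\|y_n\|$. The series
$$
R=\sum_n(a_n-g_n\circ\tau)\,y_n
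$$
converges uniformly, so $R$ is bounded and has one-sided limits in $Y_0$. Put $H(t)=H_0(t)+\int_0^tR$. By biorthogonality, $z_n(H(t))=\int_0^ta_n$. By \eqref{miss},
$$
\big((z_n\circ H)'_\pm(t)\big)_n=\big(a_n(t\pm)\big)_n=g(\tau(t\pm))+J(R(t\pm))\notin J(Y_0).
$$
This holds on $[0,\lambda)$ for the sign $+$ and on $(0,\lambda]$ for the sign $-$.

Finally, extend $H$ to $\R$ by the rule
$$
H(j\lambda+t)-H(j\lambda)=2^{-|j|}H(t),\qquad j\in\mathbb Z,\ t\in[0,\lambda].
$$
The factors $2^{-|j|}$ keep the variations finite, so the extension is $Z$-tame. It has the required property because $J(Y_0)$ is a linear subspace.
\end{proof}

\begin{corollary}\label{perfect}
Let $Y_0$ and $Z$ be as in Proposition \ref{rnp}, and let $P\subset\R$ be a nonempty compact set without isolated points. There is a $Z$-tame function $H^P$ which is differentiable outside $P$ and satisfies $E_w(H^P)=P$.
\end{corollary}

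\begin{proof}
Take $H$ from Proposition \ref{rnp}. Let $H^P$ be the continuous function which equals $H$ on $P$, is affine on the bounded components of $\R\setminus P$, and is constant on the two unbounded ones. It is Lipschitz, and it is differentiable outside $P$.

For $z\in Z$ the function $z\circ H$ is a difference of two Lipschitz convex functions. The same interpolation, applied to a convex function $f$, gives a function which is convex on $[\min P,\max P]$. Indeed, there it is the supremum of $f$ and of the affine functions which extend the chords over the gaps. Hence $H^P$ is $Z$-tame.

Every $t\in P$ is a limit of other points of $P$ from at least one side, say from the right. Suppose that $y$ is a weak right derivative of $H^P$ at $t$. Computing along $P$, we get $z(y)=(z\circ H)'_+(t)$ for all $z\in Z$. This is impossible by Proposition \ref{rnp}.
\end{proof}

\section{Main result}

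Recall that $F:\R\to Y$ is admissible if it is Lipschitz and convex with respect to some closed pointed cone.

\begin{theorem}\label{main}
Let $Y$ be an infinite-dimensional Banach space and let $N\subset\R$.
\begin{enumerate}[\rm(a)]
\item Suppose that $Y$ fails the RNP. Then $N=E(F)$ for some admissible $F:\R\to Y$ if and only if $N$ is a $G_{\delta\sigma}$ set.
\item Suppose that $Y$ has the RNP and is not quasi-reflexive. Then $N=E(F)$ for some admissible $F:\R\to Y$ if and only if $N$ is a null $G_{\delta\sigma}$ set.
\item Suppose that $Y$ is quasi-reflexive. Then $N\subset E(F)$ for some admissible $F:\R\to Y$ if and only if $N\in\D$.
\end{enumerate}
Whenever such an $F$ exists, it can be chosen so that its cone has nonempty interior, and hence is generating. In {\rm(a)} and {\rm(b)} we can also have $E_w(F)=N$. In {\rm(c)} we can also have $N\subset E_w(F)$, provided that $Y$ is not reflexive.
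\end{theorem}

\begin{proof}
\emph{Step 1. Necessity.} The set $E(F)$ is $G_{\delta\sigma}$ by Lemma \ref{borel}. If $Y$ has the RNP, it is null because $F$ is Lipschitz. If $Y$ is quasi-reflexive, it belongs to $\D$ by Proposition \ref{upper}.

\emph{Step 2. Sufficiency.} By Proposition \ref{convexify} it is enough to find a tame function with the required exceptional sets. In case (c) it is given by Proposition \ref{thin}. In case (b) we apply Proposition \ref{null} to a separable closed subspace of $Y$ which is not quasi-reflexive. The closed span of the array in Theorem \ref{DJ} is such a subspace, since weak$^*$ cluster points of the partial sums of different rows are linearly independent modulo that span.

In case (a) choose a separable closed subspace $Y_0\subset Y$ without the RNP. It is not quasi-reflexive, so Proposition \ref{null} provides a total set $Z\subset Y_0^*$. By inner regularity there is a countable, possibly empty, family of pairwise disjoint nonempty compact sets $P_m\subset N$ without isolated points such that
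$$
N_0=N\setminus\bigcup_mP_m
$$
is null. The set $N_0$ is again $G_{\delta\sigma}$. Let $H_0$ be the function given for $N_0$ by Proposition \ref{null}. For $m\ge1$ let $H_m=H^{P_m}$ be given by Corollary \ref{perfect}, with the same $Z$. After subtracting constants, Lemma \ref{sum} yields a $Z$-tame function $H=\sum_{m\ge0}c_mH_m$ with all $c_m>0$.

Outside $N$ all terms are differentiable, and hence so is $H$. A point $t\in N$ lies in exactly one of the sets $N_0,P_1,P_2,\dots$. The corresponding term lacks a weak one-sided derivative at $t$, while the sum of the other terms is differentiable at $t$. Thus $E_w(H)=E(H)=N$.
\end{proof}

The extreme cases give three characterizations. The first two show that the conclusion of Theorem 5.2 of \cite{BL} can be strengthened, even if only pointed cones and Lipschitz functions are tested.

\begin{corollary}\label{char}
Let $Y$ be a Banach space.
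\begin{enumerate}[\rm(1)]
\item $Y$ is finite-dimensional if and only if every admissible $F:\R\to Y$ has directional derivatives everywhere.
\item $Y$ is reflexive if and only if every admissible $F:\R\to Y$ has weak directional derivatives everywhere.
\item $Y$ has the RNP if and only if every admissible $F:\R\to Y$ has at least one weak one-sided derivative at some point.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1) and (2) use Proposition \ref{upper}(i) and Theorem \ref{main} with $N=\{0\}$. In (3), the RNP gives differentiability almost everywhere. The converse follows from Propositions \ref{rnp} and \ref{convexify}.
\end{proof}

These counterexamples pass to any Banach space $X\ne\{0\}$ by composition with a nonzero functional $x^*\in X^*$. For instance, if $Y$ fails the RNP, we obtain a Lipschitz function $X\to Y$, convex with respect to a closed pointed generating cone, which has no weak directional derivative at any point in any direction outside $\ker x^*$.

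\begin{example}
The Banach lattices $L_1[0,1]$, $l_1$ and $l_2$ are weakly sequentially complete. So for closed normal cones all exceptional sets in these spaces are empty. For pointed cones they belong to the classes (a), (b) and (c), respectively. The whole line is an exceptional set for $L_1[0,1]$ but not for $l_1$. The nowhere dense null set of Example \ref{strict} is an exceptional set for $l_1$. In contrast, every admissible function into $l_2$, or into the James space, has both directional derivatives at some point of this set.
\end{example}

\end{document}
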